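# Bayesian leave-one-out cross-validation with run length governed by total influence and single-fold mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian leave-one-out cross-validation (LOO) involves $n$ posterior distributions. We show how to cover all of them with a pilot run and one Markov chain on their upper envelope. We assume a monotone sampler, such as Metropolis–Hastings with a fixed proposal, that is started from posterior draws and has relaxation time at most $\tau$ on the full posterior and on each LOO posterior. The model may be singular or misspecified, and the usual importance weights may have infinite variance. Let $\kappa$ be the total Hellinger influence of the observations, a form of effective number of parameters. When individual influences are bounded, $\tilde O(\tau(1+\kappa)/\epsilon^2)$ steps give every LOO log predictive density to accuracy $\epsilon$, with no other dependence on $n$ or on the dimension. This is optimal up to a logarithm in a black-box model. In the same model, methods that draw from refits or from mixtures of them can need $n/2$ exact draws even when $\kappa\le1$. We also bound the additive error of the total LOO score. This bound involves two further quantities, and neither can be dropped.

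## 1. Introduction

Bayesian models are often compared by how well they predict observations that were held out. For a model with prior $p(\theta)$ and conditionally independent observations $y_1,\dots,y_n$, leave-one-out cross-validation uses

$$e_i=\log p(y_i\mid y_{-i}),\qquad \mathrm{elpd}_{\rm loo}=\sum_{i=1}^n e_i .$$

The total ranks the models. The individual terms are used for standard errors, model averaging and outlier detection (Vehtari et al., 2017).

Computing these quantities directly takes $n$ model fits. Magnusson et al. (2019, 2020) avoid this for large data by combining importance sampling with subsampling. They prove that a fixed number of draws estimates $\mathrm{elpd}_{\rm loo}/n$ consistently. Their results require a regular model and allow an error of $o(n)$ in the total, whereas competing models can differ by a few units.

We study the general question behind that work. Suppose that we can fit the model with any one observation removed. How much more work is needed to remove each observation in turn? We show that the answer is governed by an effective number of parameters rather than by $n$.

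### 1.1 Importance sampling for LOO

Reweighting posterior draws by $1/p(y_i\mid\theta)$ (Gelfand et al., 1992) can give infinite variance (Peruggia, 1997). Pareto smoothing (Vehtari et al., 2017), moment matching (Paananen et al., 2021) and tempering (Bornn et al., 2010) reduce this problem.

The closest earlier result is due to Silva and Zanella (2024). They sample from a mixture of the LOO posteriors and prove, under minimal conditions, that their estimator has finite asymptotic variance for independent draws. That theorem does not control the dependence on $n$ or the mixing of a Markov chain on the mixture. Vehtari and Bockting (2026) balance the mixture weights and develop error diagnostics, whose calibration they check by simulation. They also point out that the mixture can be hard to sample.

Sampling one distribution that covers many is the idea of umbrella sampling (Torrie and Valleau, 1977). Existing analyses bound the spectral gap of the mixture, with a loss that grows with the number of components (Madras and Piccioni, 1999; Madras and Randall, 2002), or draw from every component (Lee et al., 2026). The pointwise maximum of a family of densities goes back to Shtarkov (1987). It and its smoothed versions have been used as sampling distributions in other fields (Christ and van Gunsteren, 2007; Dandapanthula et al., 2026).

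### 1.2 Contributions and limitations

We make three contributions.

1. We give an estimator with finite-sample guarantees for all $n$ terms (Proposition 1) and for the total (Proposition 2). The guarantees count Markov chain steps. They assume mixing only on the full and LOO posteriors, and hold even if the chain that we run mixes slowly.
2. If the likelihoods are positive and the sampler also mixes when one observation is partly removed, the cost of the pointwise guarantees is polynomial in the symmetrized Kullback–Leibler influences (Proposition 3). This covers gross outliers.
3. We prove black-box lower bounds (Proposition 4). They show that our pointwise rates are optimal for bounded influences, up to a logarithm, and that drawing from mixtures of refits cannot attain them.

The sampler must be monotone in the sense of Section 2.3. This excludes samplers whose proposals use the gradient of the current target. Every step evaluates the full likelihood, and the burn-in of the ordinary fit is not counted. We do not claim that the rate for the total is optimal. The constants are crude, and we report no numerical experiments.

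## 2. Leave-one-out cross-validation by envelope sampling

All densities are with respect to a $\sigma$-finite measure $\mu$. Write $L_i(\theta)=p(y_i\mid\theta)$, which may vanish, and

$$g_0=p(\theta)\prod_{j}L_j,\qquad g_i=p(\theta)\prod_{j\ne i}L_j,\qquad Z_i=\int g_i,\qquad f_i=g_i/Z_i .$$

Thus $f_0$ is the full posterior, $f_i$ is the $i$th LOO posterior, and $e_i=\log(Z_0/Z_i)$. Moments under $f_i$ are denoted $\mathbb E_i$ and $\mathrm{Var}_i$, and $r_i=f_i/f_0$. The data are fixed, so probabilities refer to the algorithm unless stated otherwise.

We measure the influence of observation $i$ by

$$B_i=\int\sqrt{f_0f_i},\qquad \kappa_i=B_i^{-2}-1,\qquad \kappa=\sum_i\kappa_i,\qquad \kappa_*=\max_i\kappa_i .$$

These numbers are always finite. The usual effective number of parameters is $p_{\rm loo}=\sum_ip_i$, where $p_i=\log p(y_i\mid y)-e_i$. The power mean inequality gives $B_i^2=(\mathbb E_0\sqrt{r_i})^2\ge1/\mathbb E_0[r_i^{-1}]=e^{-p_i}$. Therefore

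$$\kappa_i\le e^{p_i}-1,\qquad \kappa\le(1+\kappa_*)\,p_{\rm loo}. \tag{1}$$

### 2.1 The envelope of the LOO posteriors

We first run a stationary chain $\theta'_1,\dots,\theta'_S$ on the full posterior and set

$$\gamma_i=\Big(\frac1S\sum_{s=1}^S L_i(\theta'_s)^{-1/2}\Big)^{-2},\qquad G=\max\{g_0,\gamma_1g_1,\dots,\gamma_ng_n\}. \tag{2}$$

The square roots of the usual importance weights always have finite variance, so this step is stable.

A sum of the $n$ posteriors would count the region that they share $n$ times. A region that matters to only one fold could then have probability of order $1/n$. The maximum counts the shared region once, and we will see that its mass relative to the posterior is $O(1+\kappa)$.

### 2.2 A two-sided chain

Choose $U$ uniformly from $\{1,\dots,S\}$, and let $\theta_U$ be a posterior draw independent of the pilot run. Starting from $\theta_U$, run the sampler with target $G$ to obtain $\theta_{U+1},\dots,\theta_S$. Run it again from $\theta_U$, independently, to obtain $\theta_{U-1},\dots,\theta_1$. This is the serial construction of Besag and Clifford (1989), here with a starting distribution that differs from the target. The estimator is

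$$\hat e_i=\log\sum_{s=1}^S\frac{g_0(\theta_s)}{G(\theta_s)}-\log\sum_{s=1}^S\frac{g_i(\theta_s)}{G(\theta_s)}. \tag{3}$$

We write $M_0=\sum_s g_0(\theta_s)/G(\theta_s)$ for the accumulated posterior weight, which is observable.

### 2.3 Finite-sample properties

A *sampler* assigns to each unnormalized density $f$ an $f$-reversible Markov kernel $P_f$ that does not depend on the scale of $f$. Its Dirichlet form is

$$\mathcal E_f(h)=\frac12\iint\big(h(\theta)-h(\theta')\big)^2f(\theta)\,P_f(\theta,d\theta')\,\mu(d\theta).$$

We use the following conditions, in which $h$ ranges over bounded measurable functions.

- **(i)** $0<Z_i<\infty$ for $i=0,\dots,n$.
- **(ii)** The sampler is *monotone*: $f\le g$ implies $\mathcal E_f(h)\le\mathcal E_g(h)$.
- **(iii)** For some $\tau\ge1$, $\mathrm{Var}_i(h)\le\tau\,\mathcal E_{f_i}(h)$ for $i=0,\dots,n$.
- **(iv)** Each run starts from an independent draw from $f_0$.

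Condition (ii) holds for Metropolis–Hastings with any fixed proposal density $Q$, because

$$\mathcal E_f(h)=\frac12\iint c_f\,\big(h(\theta)-h(\theta')\big)^2,\qquad c_f=\min\{f(\theta)Q(\theta,\theta'),\,f(\theta')Q(\theta',\theta)\}. \tag{4}$$

The proposal may be built from a Laplace or variational approximation. The same reasoning covers Metropolis-corrected Hamiltonian Monte Carlo with a fixed force field and fixed tuning. Exact sampling is monotone because its form is $\inf_a\int(h-a)^2f$. Applying this formula on each fibre shows that random-scan Gibbs sampling is monotone.

Condition (iii) says that each single fit has relaxation time at most $\tau$. If a starting draw in (iv) is only approximate, its total variation error is added to the failure probability.

Below, $C$ denotes a universal constant that may change between occurrences.

**Proposition 1.** *Assume (i)–(iv) and let $0<\epsilon\le1/2$.*

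*(a) Let $X=\tau(1+\kappa)(1+\kappa_*)/\epsilon^2$. If $S\ge CX\log(2X)$, then $\max_i|\hat e_i-e_i|\le\epsilon$ with probability at least $3/4$.*

*(b) If $S\ge C\tau\kappa(1+\kappa)/\epsilon^2$, then $\sum_i(\hat e_i-e_i)^2\le\epsilon^2$ with probability at least $3/4$.*

*(c) Let $m_0=288\,\tau(1+\kappa_*)/\epsilon^2$. For every $S$ and every $m\ge m_0$,*

$$\mathbb P\big(M_0\ge m,\ \max_i|\hat e_i-e_i|>\epsilon\big)\le\frac{8\tau\kappa}{S}+144\,\kappa S^4e^{-m/m_0}.$$

*Proof.* See the appendix.

The sample size and the dimension enter only through $\tau$ and the influences, even inside the logarithm. There is no smoothness or identifiability assumption, no true parameter, and no tail condition.

Part (b) also controls the usual standard error of a difference between two models. That standard error is the Euclidean norm of the centred pointwise differences, so accuracy $\epsilon$ for both models determines it to within $2\epsilon$. Part (c) shows that $M_0$ acts as an effective run length for all folds at once. Taking coordinatewise medians over $O(\log(1/\xi))$ independent repetitions reduces the failure probability in (a) to $\xi$.

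Many small errors can add up in the total. To control this, let $A_i=\{f_i>4f_0\}$ and $\alpha_i=\int_{A_i}f_i$, and define

$$V=\mathrm{Var}_0\Big(\sum_i\min(r_i,4)\Big),\qquad W=\sum_i\sqrt{\alpha_i(1+\kappa_i)},\qquad R^2=\int\Big(\sum_i1_{A_i}\sqrt{f_i}\Big)^2 .$$

All three are finite. The first measures how the truncated weights move together. The other two are alternative measures of the LOO mass that the full posterior covers poorly.

**Proposition 2.** *Assume (i)–(iv) and let $0<\epsilon\le1/2$. If*

$$S\ge C\tau(1+\kappa)\Big(\frac\kappa\epsilon+\frac{V+W^2}{\epsilon^2}\Big),$$

*then $|\sum_i\hat e_i-\mathrm{elpd}_{\rm loo}|\le\epsilon$ with probability at least $3/4$. For a Metropolis–Hastings sampler of the form (4), the same holds with $\kappa+\tau R$ in place of $W$.*

*Proof.* See the appendix.

To interpret these quantities, let $p^{(4)}=\sum_i\big(\int(\log r_i)^4(f_0+f_i)\big)^{1/2}$. This is a fourth-moment analogue of the WAIC penalty $\sum_i\mathrm{Var}_0(\log r_i)$. The inequalities $|\min(r,4)-1-\log r|\le(\log r)^2$, $\alpha_i\le\mathbb E_i(\log r_i)^4$ and $\alpha_i\le4\kappa_i$ (the last is proved in the appendix) give

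$$\sqrt V\le\sqrt{\mathrm{Var}_0\log p(y\mid\theta)}+p^{(4)},\qquad W\le p^{(4)}+2\kappa .$$

A gross outlier can make $\kappa_i$ exponentially large in the divergence between $f_0$ and $f_i$. Tempering removes this dependence. Define

$$f_{i,t}\propto f_0L_i^{-t}\quad(0\le t\le1),\qquad J_i=\mathrm{KL}(f_0\|f_i)+\mathrm{KL}(f_i\|f_0),\qquad J=\sum_iJ_i .$$

**Proposition 3.** *Assume (i), (ii) and (iv), that every $L_i$ is positive, and that the inequality in (iii) holds for every $f_{i,t}$. Let $k\ge\max(2,\max_iJ_i)$ be a known integer, and put $Y=\tau k(1+J)$. The pilot run can be replaced by $O(k\log k)$ runs, each of length at least $CY\log(2Y)$, so that Proposition 1(a), Proposition 1(b) and the first claim of Proposition 2 hold for the resulting envelope with every $\kappa_i$ replaced by $J_i$.*

*Proof.* See the appendix.

### 2.4 Computational complexity

Evaluating $G$ and all weights at one point takes $n$ likelihood terms and $O(n)$ arithmetic operations. A Metropolis–Hastings step on $G$ therefore costs the same order as a step on the posterior. Refitting every fold with a run of length $\tau/\epsilon^2$ takes

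$$O(n^2\tau/\epsilon^2)$$

likelihood terms. When $\kappa_*$ is bounded, Proposition 1(a) and (1) reduce this to

$$\tilde O\big(n\,(1+p_{\rm loo})\,\tau/\epsilon^2\big),$$

where $\tilde O$ hides the factor $\log(2X)$.

For lower bounds we use a black-box model. The algorithm knows the likelihood functions and the unnormalized prior density, but learns about $\mu$ only through its steps. One step is either a posterior draw or one transition of the sampler, from a state and for a target that the algorithm chooses adaptively. Rejected proposals are visible. The algorithm must succeed with probability at least $3/4$ on every model in the family considered.

**Proposition 4.** *In this black-box model the following hold.*

*(a) Let $\tau\ge1$, $1\le k\le n$ and $0<\epsilon\le1/32$. There are a monotone sampler and a family of models satisfying (i) and (iii), with $k\le\kappa\le2k$ and $\kappa_*\le2$, on which maximum error $\epsilon$ requires at least $\tau k/(200\epsilon^2)$ steps, and Euclidean error $\epsilon$ requires at least $\tau k^2/(2048\epsilon^2)$ steps.*

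*(b) Suppose that sampling is exact, but that every target must be a nonnegative combination of case-weighted posteriors $p(\theta)\prod_jL_j^{\omega_j}$, with $\omega_j\ge0$ and $0^0=1$. On a family with $\kappa\le1$, $V=0$ and $W\le1$, at least $n/2$ draws are needed to estimate either the total or all $n$ terms to within $1/3$.*

*(c) Let $n\ge2$. There is a Metropolis–Hastings family with $\tau\le2$, $\kappa\le12$ and $W=R=0$ on which at least $n/2$ steps are needed to estimate the total to within $1/3$. The same holds with $V\le32$ in place of $W=R=0$.*

*Proof.* See the appendix.

For $\kappa\ge1$, part (a) matches Proposition 1(b) up to a constant. For bounded $\kappa_*$ it also matches Proposition 1(a) up to the logarithm.

Part (b) covers posterior importance sampling with any smoothing, subsampled refits, $K$-fold refits, bridges between refits, and mixture importance sampling with any adaptive weights. On the same family, envelope sampling needs a constant number of exact draws. Part (c) shows that neither $V$ nor the tail term can be removed from Proposition 2.

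### 2.5 Method summary

1. Run the sampler on the full posterior and compute the $\gamma_i$ in (2).
2. Place an independent posterior draw at a uniformly chosen position in a new run.
3. Complete that run in both directions with target $G$.
4. Compute all $\hat e_i$ from (3), and report $M_0$.

## 3. Examples

### 3.1 Singular models

Under the conditions of Watanabe (2010), which allow singular models, $p_{\rm loo}$ differs from the WAIC penalty by $o_P(1)$, and that penalty is bounded in probability as $n\to\infty$. By (1), $\kappa\le e^{p_{\rm loo}}-1=O_P(1)$ under the sampling distribution of the data.

Given (ii)–(iv), the whole vector of LOO terms is therefore obtained to Euclidean error $\epsilon$ in $O_P(\tau/\epsilon^2)$ steps. The relaxation time may grow with $n$, but it would do so for a single refit as well.

### 3.2 Gaussian hierarchical models

Consider a Gaussian linear model with $d$ coefficients, a proper Gaussian prior and known variance components. Let $H_i<1$ be the Bayesian leverage of observation $i$, and let $\zeta_i$ be its standardized LOO residual. The ratio $r_i$ depends only on the $i$th linear predictor, so a one-dimensional Gaussian integral gives

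$$1+\kappa_i=\frac{1-H_i/2}{\sqrt{1-H_i}}\exp\Big(\frac{H_i\zeta_i^2}{4-2H_i}\Big).$$

For data drawn from the model, $\zeta_i$ is standard normal, and the right side has mean $(1-H_i/2)^{3/2}/(1-H_i)$. Hence the mean of $\kappa$ is at most $d/(1-\max_iH_i)$.

For an $m$-strongly convex and $L$-smooth potential, random-walk Metropolis with proposal variance $1/(2Ld)$ has relaxation time $O(dL/m)$ (Andrieu et al., 2024, Theorem 1). After whitening by the full posterior covariance, this gives $\tau=O(d/(1-\max_iH_i))$. Proposition 1(b) then gives a run length that is polynomial in $d$ and free of $n$ whenever the leverages stay away from one. In comparison, the ordinary importance weights have infinite variance as soon as $H_i\ge1/2$ (Silva and Zanella, 2024).

### 3.3 Noise-free classification

Let $L_i(\theta)$ indicate that the classifier $\theta$ labels observation $i$ correctly. The class of classifiers and the prior are arbitrary. Posterior importance sampling returns zero for every $e_i$, however many draws are used.

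Here each $r_i$ is constant on the support of $f_0$, so $V=0$. The set $A_i$ consists of the classifiers that err only on observation $i$. These sets are disjoint, so $R^2=\sum_i\alpha_i\le4\kappa$. Under (i)–(iv), Proposition 2 gives the total to accuracy $\epsilon$ in $O(\tau^3(1+\kappa)^3/\epsilon^2)$ Metropolis–Hastings steps.

### 3.4 An envelope that mixes slowly

Give the state $(0,0)$ prior weight $n$, and give each of $(1,0),(1,1),\dots,(1,n)$ weight one. Let $L_i(\theta)=1\{\theta\ne(1,i)\}$, and use random-scan Gibbs sampling.

Each posterior lives on at most three states, and a direct calculation gives $\tau\le12$ and $\kappa<1$. The envelope is the prior. Testing with the indicator of $(0,0)$ shows that its relaxation time is at least $n$. Proposition 1 nevertheless applies with a run length independent of $n$, so it cannot be obtained by bounding the spectral gap of the envelope chain.

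## 4. Conclusions

Suppose that a monotone sampler can fit the full posterior and each LOO posterior, and that individual influences are bounded. Then all $n$ LOO terms cost, up to a logarithm, about $1+p_{\rm loo}$ times as much as a single fold. This holds without regularity conditions on the model and is essentially optimal in the black-box model. Additive accuracy in the total also requires control of how the folds vary together. Extending the analysis to samplers that adapt their proposals to the target remains open.

# Appendix

## Proof of Proposition 1

Put $q=G/Z_0$ and $N=\int q$, and define

$$w_i=f_i/q,\qquad M_i=\sum_{s=1}^Sw_i(\theta_s),\qquad \delta_i=M_i/M_0-1 .$$

Then (3) says that $\hat e_i-e_i=-\log(1+\delta_i)$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(q/N)$, and $P=P_q$. Thus $\mathcal E_q(h)=N\langle h,(I-P)h\rangle$. The symbols $\mathbb P_q$ and $\mathbb E_q$ refer to the stationary chain with target $q$.

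The pilot run serves to establish the following property, for some $T\ge1$ and $\rho_i\ge0$. For $i=0,\dots,n$ and all bounded $h$,

$$f_0\le q,\qquad f_i\le Tq,\qquad \mathrm{Var}_i(h)\le T\mathcal E_q(h),\qquad(\mathbb E_ih-\mathbb E_0h)^2\le\rho_iT\mathcal E_q(h). \tag{H}$$

We write $\rho=\sum_{i\ge1}\rho_i$ and $\rho_*=\max_{i\ge1}\rho_i$.

The first two lemmas are known, and we include their short proofs. The first is due to Nishiyama (2020). The second is a finite-sample form of the bound of Kipnis and Varadhan (1986).

**Lemma 5.** *For bounded $h$, $|\mathbb E_ih-\mathbb E_0h|\le\sqrt{\kappa_i}\,\big(\sqrt{\mathrm{Var}_0h}+\sqrt{\mathrm{Var}_ih}\big)$.*

*Proof.* Since $\int(h-\mathbb E_0h)f_0=0$, the Cauchy–Schwarz inequality gives

$$\Big|\int(h-\mathbb E_0h)\sqrt{f_0f_i}\Big|=\Big|\int(h-\mathbb E_0h)\sqrt{f_0}\,\big(\sqrt{f_i}-B_i\sqrt{f_0}\big)\Big|\le\sqrt{(1-B_i^2)\mathrm{Var}_0h}.$$

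The same bound holds with $0$ and $i$ exchanged. The two integrals on the left differ by $B_i(\mathbb E_ih-\mathbb E_0h)$. ∎

**Lemma 6.** *Let $q$ be any unnormalized density with mass $N$. Suppose that $u\in L^2(q)$ satisfies $(\int uhq)^2\le\Lambda\,\mathcal E_q(h)$ for all bounded $h$. Then*

$$\mathbb E_q\Big(\sum_{s=1}^Su(\theta_s)\Big)^2\le\frac{2S\Lambda}N .$$

*Proof.* By density, $\langle u,h\rangle^2\le(\Lambda/N)\langle h,(I-P)h\rangle$ for all $h\in L^2(q)$. Take $h=((1+\eta)I-P)^{-1}u$ with $\eta>0$. Then $\langle h,(I-P)h\rangle\le\langle u,h\rangle$, so $\langle u,h\rangle\le\Lambda/N$. Letting $\eta\downarrow0$ shows that the spectral measure $\nu$ of $u$ satisfies $\int(1-x)^{-1}\nu(dx)\le\Lambda/N$.

The second moment equals $\int\sum_{s,t}x^{|s-t|}\nu(dx)$. The double sum is at most $S(1+x)/(1-x)$ for $0\le x<1$, and at most $S$ for $-1\le x<0$. In both cases it is at most $2S/(1-x)$. ∎

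**Lemma 7.** *With probability at least $1-8\tau\kappa/S$, the pilot run gives $N\le8(1+\kappa)$ and property (H) with $T=9\tau/4$ and $\rho_i=4\kappa_i$.*

*Proof.* Let $\hat B_i$ be the pilot average of $\sqrt{r_i}$. By (2),

$$q=\max\{f_0,\ f_1/\hat B_1^2,\dots,f_n/\hat B_n^2\}.$$

Under $f_0$, the function $\sqrt{r_i}/B_i-1$ has mean zero. Its variance is at most $\kappa_i$, because $\mathbb E_0r_i\le1$. By (iii), Lemma 6 applies with target $f_0$ and $\Lambda=\tau\kappa_i$. Hence $\mathbb E\sum_i(\hat B_i/B_i-1)^2\le2\tau\kappa/S$. With the stated probability, therefore, $B_i/2\le\hat B_i\le3B_i/2$ for all $i$.

On this event $f_i\le\frac94q$. Conditions (ii) and (iii) give $\mathrm{Var}_i(h)\le\frac94\tau\,\mathcal E_q(h)$, and Lemma 5 gives the last part of (H).

To bound $N$, let $D^2=\sum_{i}(\sqrt{f_i}/B_i-\sqrt{f_0})^2$. Its $i$th term integrates to $\kappa_i$. Since $\sqrt q\le2(\sqrt{f_0}+D)$, we get $N\le4(1+\sqrt\kappa)^2\le8(1+\kappa)$. ∎

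The next two lemmas concern the two-sided chain for a fixed $q$ that satisfies (H).

**Lemma 8.** *The two-sided path has density $NM_0/S\le N$ with respect to $\mathbb P_q$. Moreover,*

$$\mathbb E\frac1{M_0}\le\frac NS,\qquad \mathbb E\Big(\sum_i\delta_i^2\Big)^{1/2}\le\sqrt{\frac{2NT\rho}S},\qquad \mathbb E\frac{|\sum_su(\theta_s)|}{M_0}\le\sqrt{\frac{2N\Lambda}S},$$

*where $u$ and $\Lambda$ are as in Lemma 6.*

*Proof.* For a stationary reversible chain, the past and the future given $\theta_s$ are independent chains with kernel $P$. Given $U=s$, our path therefore has density $Nw_0(\theta_s)$ with respect to $\mathbb P_q$. Averaging over $s$ gives the first claim, since $w_0\le1$.

It follows that $\mathbb E[\Phi/M_0]\le(N/S)\,\mathbb E_q\Phi$ for every nonnegative function $\Phi$ of the path. Taking $\Phi=1$ gives the first bound. Taking $\Phi=|\sum_su(\theta_s)|$ and using Lemma 6 gives the third.

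For the second bound, note that $\int(w_i-w_0)hq=\mathbb E_ih-\mathbb E_0h$. By (H) and Lemma 6, $\mathbb E_q(M_i-M_0)^2\le2S\rho_iT/N$. Now take $\Phi=(\sum_i(M_i-M_0)^2)^{1/2}$ and apply Jensen's inequality. ∎

The following tail bound starts from the Feynman–Kac method (see Wu, 2000). An additional perturbation step makes the bound for fold $i$ proportional to $\rho_i$. This is what removes $n$ from the union bound.

**Lemma 9.** *Let $0<\eta\le1$, $\lambda=\eta/(T(1+2\rho_*))$ and $m\ge1/(\lambda\eta)$. Then*

$$\mathbb P\big(M_0\ge m,\ \max_i|\delta_i|>2\eta\big)\le36\,\rho\,S^4e^{-\lambda\eta m}.$$

*Proof.* Fix $i$ and a sign. Put $u=\pm(w_i-w_0)$ and $v=\lambda(u-\eta w_0)$. By (H), $|\lambda u|\le1$. Taking $h=u$ in the last part of (H), and using $\mathcal E_q(u)\le2\int u^2q$, gives

$$N\|u\|^2\le2\rho_iT. \tag{5}$$

*Step 1: a contraction.* For bounded $h$, let $\Delta=\mathbb E_ih-\mathbb E_0h$. Using $2|\Delta\,\mathbb E_0h|\le\eta(\mathbb E_0h)^2+\Delta^2/\eta$ and (H),

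$$|\mathbb E_ih^2-\mathbb E_0h^2|\le\max(\mathrm{Var}_0h,\mathrm{Var}_ih)+2|\Delta\,\mathbb E_0h|+\Delta^2\le\eta\,\mathbb E_0h^2+\lambda^{-1}\mathcal E_q(h).$$

Thus $\langle h,vh\rangle\le\langle h,(I-P)h\rangle$, and so

$$\langle h,Ph\rangle\le\langle h,(1-v)h\rangle\le\langle h,e^{-v}h\rangle .$$

Let $a=e^{v/2}$ and $K=aPa$. Substituting $h=a\varphi$ gives $\langle\varphi,K\varphi\rangle\le\|\varphi\|^2$. The operator $K$ is self-adjoint and preserves nonnegativity, so $|\langle\varphi,K\varphi\rangle|\le\langle|\varphi|,K|\varphi|\rangle$. Hence $\|K\|\le1$.

*Step 2: a weighted exponential moment.* Let $a_0=e^{-\lambda\eta w_0/2}$ and $K_0=a_0Pa_0$. Put $\varphi_j=K^ja$ and $\psi_j=K_0^ja_0$. We have $0\le\psi_j\le1$, $a\le2$ and $|a-a_0|\le\lambda|u|$. The identity

$$K-K_0=aP(a-a_0)+(a-a_0)Pa_0$$

gives $\|(K-K_0)\psi_j\|\le3\lambda\|u\|$. Since $\|K\|\le1$, induction gives $\|\varphi_j-\psi_j\|\le(1+3j)\lambda\|u\|$. Using $|\lambda u|\le1$, we obtain for $j\le S-1$

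$$\|u\varphi_j\|\le\|u\psi_j\|+\|u\|_\infty\|\varphi_j-\psi_j\|\le3S\|u\| .$$

Conditioning on $\theta_s$ and using reversibility,

$$\mathbb E_q\Big[u(\theta_s)^2e^{\sum_tv(\theta_t)}\Big]=\langle u\varphi_{s-1},u\varphi_{S-s}\rangle\le9S^2\|u\|^2. \tag{6}$$

*Step 3: the union bound.* Put $x=\eta m$, so that $x\ge1/\lambda\ge T\ge1$. Consider the event that $M_0\ge m$ and $\sum_su(\theta_s)>2\eta M_0$. On this event, $\sum_sv(\theta_s)>\lambda x$ and $\sum_su(\theta_s)^2\ge x^2/S$. By Lemma 8, (6) and (5), its probability is at most

$$N\,\frac S{x^2}\,e^{-\lambda x}\sum_s\mathbb E_q\Big[u(\theta_s)^2e^{\sum_tv(\theta_t)}\Big]\le\frac{18\rho_iTS^4}{x^2}\,e^{-\lambda x}\le18\rho_iS^4e^{-\lambda x}.$$

Summing over $i$ and both signs completes the proof. ∎

*Proof of Proposition 1.* We use $|\log(1+x)|\le2|x|$ for $|x|\le1/2$, and condition on the event in Lemma 7.

For (c), apply Lemma 9 with $\eta=\epsilon/4$. Here $\rho=4\kappa$ and $T(1+2\rho_*)\le18\tau(1+\kappa_*)$, so $\lambda\eta\ge1/m_0$. Adding the failure probability of the pilot run gives the claim.

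For (a), take $m=S/(160(1+\kappa))$. Lemma 8 and Markov's inequality give $\mathbb P(M_0<m)\le1/20$. Also $m/m_0=S/(46080X)$ and $\kappa\le X$. Hence $m\ge m_0$ and $144\kappa S^4e^{-m/m_0}\le1/20$ once $S\ge CX\log(2X)$.

For (b), Lemma 8 gives

$$\mathbb E\Big(\sum_i\delta_i^2\Big)^{1/2}\le12\sqrt{\tau\kappa(1+\kappa)/S}. \tag{7}$$

For large $C$ this is at most $\epsilon/20$. Thus $(\sum_i\delta_i^2)^{1/2}\le\epsilon/2$ with probability at least $9/10$.

In both (a) and (b), the conditional failure probability is at most $1/10$. For large $C$, the pilot run also fails with probability at most $1/10$. ∎

## Proof of Proposition 2

Condition on the event in Lemma 7, and put $u=\sum_i(w_i-w_0)$. Then $\sum_i\delta_i=\sum_su(\theta_s)/M_0$. We bound $\int uhq$. This integral is unchanged when a constant is added to $h$, so we may assume $\mathbb E_0h=0$.

Writing $f_i=\min(f_i,4f_0)+(f_i-4f_0)_+$ gives

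$$\Big|\int uhq\Big|\le\sqrt{V\,\mathrm{Var}_0h}+\sum_i\mathbb E_i\big[|h|1_{A_i}\big]. \tag{8}$$

By (H), $\mathbb E_ih^2\le T(1+\rho_i)\mathcal E_q(h)\le9\tau(1+\kappa_i)\mathcal E_q(h)$. Therefore

$$\mathbb E_i\big[|h|1_{A_i}\big]\le3\sqrt{\tau\alpha_i(1+\kappa_i)\,\mathcal E_q(h)}. \tag{9}$$

Lemma 8 thus applies with $\Lambda=9\tau(\sqrt V+W)^2$.

For the stated $S$, Lemma 8 and (7) give $\mathbb E|\sum_i\delta_i|\le\epsilon/40$ and $\mathbb E(\sum_i\delta_i^2)^{1/2}\le\sqrt\epsilon/40$. With conditional probability at least $9/10$, we then have both $|\sum_i\delta_i|\le\epsilon/2$ and $\sum_i\delta_i^2\le\epsilon/4$. Since $|\log(1+x)-x|\le x^2$ for $|x|\le1/2$, the error of the total is at most $\epsilon$. The pilot run fails with probability at most $1/10$, which proves the first claim.

Now suppose that the sampler has the form (4). On $A_i$ we have $\sqrt{f_i}/B_i-\sqrt{f_0}\ge\sqrt{f_i}/2$, so $\alpha_i\le4\kappa_i$. We split the sum in (8) into two parts.

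*Indices with $\alpha_i>1/2$.* Here $\kappa_i>1/8$, so $\alpha_i(1+\kappa_i)\le36\kappa_i^2$. By (9), these indices contribute at most $18\kappa\sqrt{\tau\mathcal E_q(h)}$.

*Indices with $\alpha_i\le1/2$.* For $E\subseteq A_i$, condition (iii) applied to $1_E$ gives

$$\int_Ef_i\le2\,\mathrm{Var}_i(1_E)\le\tau\iint c_{f_i}\,|1_E(\theta)-1_E(\theta')| .$$

Integrate this over the level sets of $|h|1_{A_i}$, and use the symmetry of $c_{f_i}$. The result is

$$\mathbb E_i\big[|h|1_{A_i}\big]\le2\tau\iint c_{f_i}\,1_{A_i}(\theta)\Big(|h(\theta)-h(\theta')|+1_{A_i^c}(\theta')\,|h(\theta')|\Big).$$

We bound $c_{f_i}$ by $\sqrt{f_i(\theta)Q(\theta,\theta')}\,\sqrt{c_{f_i}}$. In the first term we then use $c_{f_i}\le\frac94c_q$. In the second term we use $c_{f_i}\le4f_0(\theta')Q(\theta',\theta)$, which holds because $\theta'\notin A_i$. With $F=\sum_i1_{A_i}\sqrt{f_i}$, the sum over these indices is at most

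$$2\tau\iint F(\theta)\sqrt{Q(\theta,\theta')}\,\Big(\tfrac32\sqrt{c_q}\,|h(\theta)-h(\theta')|+2\sqrt{f_0(\theta')Q(\theta',\theta)}\,|h(\theta')|\Big).$$

By the Cauchy–Schwarz inequality and (H), this is at most

$$2\tau R\Big(\tfrac32\sqrt{2\mathcal E_q(h)}+2\sqrt{\mathrm{Var}_0h}\Big)\le11\,\tau^{3/2}R\sqrt{\mathcal E_q(h)} .$$

We may therefore take $\Lambda=C\tau\big(V+(\kappa+\tau R)^2\big)$ and conclude as before. ∎

## Proof of Proposition 3

Let $z_i(t)=\log\mathbb E_0L_i^{-t}$, so that $z_i(0)=0$ and $z_i(1)=-e_i$. This function is convex and continuous on $[0,1]$ and smooth on $(0,1)$. Writing $\mathbb E_{i,t}$ and $\mathrm{Var}_{i,t}$ for moments under $f_{i,t}$, we have $z_i''(t)=\mathrm{Var}_{i,t}(\log L_i)$ and

$$\int_0^1z_i''(t)\,dt=\mathbb E_0\log L_i-\mathbb E_i\log L_i=J_i .$$

*Step 1: two path bounds.* For bounded $h$, the derivative of $\mathbb E_{i,t}h$ is $-\mathrm{Cov}_{i,t}(h,\log L_i)$. The Cauchy–Schwarz inequality gives

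$$(\mathbb E_{i,t}h-\mathbb E_0h)^2\le J_i\,\sup_{s\le t}\mathrm{Var}_{i,s}(h). \tag{10}$$

Next, put $D^2=\sum_i\int_0^1(\partial_s\sqrt{f_{i,s}})^2ds$. Then $\sqrt{f_{i,t}}\le\sqrt{f_0}+D$ for all $i$ and $t$. Since $\int(\partial_s\sqrt{f_{i,s}})^2d\mu=z_i''(s)/4$, every $f_{i,t}$ is dominated by one function of mass

$$\int(\sqrt{f_0}+D)^2\le(1+\sqrt J/2)^2\le2(1+J). \tag{11}$$

*Step 2: approximate constants give (H).* Let $t_l=l/k$. Suppose that we have numbers $\hat z_{il}$ within $4$ of $z_i(t_l)$ for all $i$ and all $l\le j$, with $\hat z_{i0}=0$. Define

$$G=\max_{i,\ l\le j}\ g_0L_i^{-t_l}e^{-\hat z_{il}},\qquad q=G/Z_0 . \tag{12}$$

Then $q\ge f_0$, and (11) gives $N\le2e^4(1+J)$.

On each grid interval, the chord of $z_i$ exceeds $z_i$ by at most $J_i/k\le1$. Thus $f_{i,t}\le e\max(f_{i,t_l},f_{i,t_{l+1}})$ for $t\in[t_l,t_{l+1}]$, and so $f_{i,t}\le e^5q$ for all $t\le t_j$. By monotonicity and (10), property (H) holds for the targets $f_{i,t_j}$, with $T=e^5\tau$ and $\rho_i=J_i$.

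After the pilot run, the proofs of Proposition 1(a), Proposition 1(b) and the first claim of Proposition 2 used only (H) together with $T\le C\tau$, $\rho_i\le C\kappa_i$ and $N\le C(1+\kappa)$. They therefore apply to (12), with $J_i$ in place of $\kappa_i$ and conditional failure probability at most $1/10$. Here (3) is used with $g_0L_i^{-t_j}$ in place of $g_i$, and it estimates $-z_i(t_j)$.

*Step 3: finding the constants.* We construct estimates with error at most $1$, one grid point at a time.

For $t_1$, take the logarithm of the average of $L_i^{-1/k}$ along a posterior run of length $S'\ge CY\log(2Y)$. The relative variance of one term is

$$e^{z_i(2/k)-2z_i(1/k)}-1\le e^{J_i/k}-1\le J_i .$$

By Lemma 6, all $n$ averages have relative error at most $1/2$, except with probability $8\tau J/S'\le1/20$.

Suppose now that the estimates up to $t_j$ have error at most $1$, where $1\le j<k$. The second difference of $z_i$ on the grid lies in $[0,1]$. Hence the extrapolated value $2\hat z_{ij}-\hat z_{i,j-1}$ is within $4$ of $z_i(t_{j+1})$. Use these values to form (12) up to index $j+1$.

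By Step 2 with $\epsilon=1/2$, one two-sided run of length at least $CY\log(2Y)$ estimates all $z_i(t_{j+1})$ to within $1/2$ with probability at least $9/10$. Let $\hat z_{i,j+1}$ be the coordinatewise median of $C\log k$ independent such runs. This stage fails with probability at most $1/(20k)$.

All stages succeed with probability at least $9/10$. A final run with the envelope (12) for $j=k$ then gives each of the stated conclusions with probability at least $4/5$. ∎

## Proof of Proposition 4

**Part (a).** Let $\Theta=\{0,1,\dots,k\}$ and $L_i(\theta)=1\{\theta\ne i\}$, with constant prior density. Let $\mu(0)=1$ and $\mu(i)=e^{sb_i}$, where $b\in\{0,1\}^k$ is unknown and $0<s\le1/2$. For $i\le k$ we have

$$e_i=-\log(1+e^{sb_i}),\qquad\kappa_i=e^{sb_i}\in[1,2],$$

and the remaining observations have no influence. The sampler draws exactly from its target with probability $1/\tau$ and otherwise stays where it is. It satisfies (ii) and (iii). We may tell the algorithm which of the two cases occurred. Posterior draws always equal $0$ and carry no information.

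Let $\mathbb P_b$ be the law of the transcript of $S$ steps, and let $b^i$ be $b$ with bit $i$ flipped. Suppose that a chosen target gives state $i$ probability $\pi_i$ under $b$. That step contributes

$$\tau^{-1}\big[\log(1+\pi_i(e^{\pm s}-1))\mp s\pi_i\big]\le s^2\pi_i/\tau$$

to $\mathrm{KL}(\mathbb P_b\|\mathbb P_{b^i})$. Since $\sum_i\pi_i\le1$, the chain rule gives $\sum_i\mathrm{KL}(\mathbb P_b\|\mathbb P_{b^i})\le Ss^2/\tau$.

We finish with Assouad's argument. If $S\le\tau k/(8s^2)$, Pinsker's inequality shows that the total variation distance between $\mathbb P_b$ and $\mathbb P_{b^i}$ is at most $1/4$ on average over $i$. For uniformly distributed $b$, every estimator of $b$ then gets an expected fraction of at least $3/8$ of the bits wrong.

The two possible values of $e_i$ differ by at least $s/2$. Rounding $\hat e_i$ therefore gives a wrong bit only if its error is at least $s/4$.

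- For maximum error $\epsilon$, take $s=5\epsilon$. A successful run has no wrong bits.
- For Euclidean error $\epsilon$, take $s=16\epsilon/\sqrt k$. A successful run has at most $k/16$ wrong bits.

In both cases the expected fraction of wrong bits is at most $1/4+1/16<3/8$. Hence $S>\tau k/(8s^2)$, which gives both bounds.

**Part (b).** Let $\Theta$ consist of the subsets of $\{1,\dots,n\}$ with at most two elements. Let $L_j(\theta)=1\{j\notin\theta\}$, with constant prior density. In the null model, $\mu$ gives mass one to the empty set and to each pair, and mass zero to the singletons. Model $I$ also gives mass one to $\{I\}$.

In the null model every $e_i$ is zero. In model $I$ we have $e_I=-\log2$, the other terms are zero, and $\kappa=1$, $V=0$, $W=1$.

A case-weighted posterior is determined by the set $E$ of observations that have weight zero. Every permitted target thus has the form $\sum_E\lambda_E1\{\theta\subseteq E\}$ with $\lambda_E\ge0$. Under model $I$, a draw equals $\{I\}$ with probability at most

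$$\frac{\sum_{E\ni I}\lambda_E}{\sum_E\lambda_E\big(1+\binom{|E|}2\big)},$$

and conditionally on not doing so it has the null distribution. These bounds sum over $I$ to at most one, because $|E|\le1+\binom{|E|}2$.

Couple each model with the null model until $\{I\}$ first appears. The total variation distance between the transcripts is then at most $S/n$ on average over $I$. Since $\log2>2/3$, a successful algorithm needs this distance to be at least $1/2$ for every $I$. Hence $S\ge n/2$.

**Part (c).** Let $\Theta=\{0,1\}$, let $\mu$ be a probability measure, and propose independently from $\mu$. For $0<\beta\le1/2$, set $L_i(0)=1$ and $L_i(1)=\beta$. Let the unnormalized prior density be $1$ at state $0$ and $2\beta^{1-n}$ at state $1$.

If $\mu(1)=0$, the total is zero. If $\mu(1)=1/n$, then $Z_0\le1$ and $Z_i=1+1/n$, so the total is at most $-n\log(1+1/n)\le-\log2$.

In the second model every $f_i$ is at most $2$. Thus $\min(f_i(\theta),f_i(\theta'))\ge f_i(\theta)f_i(\theta')/2$, which gives $\tau\le2$. Keeping only state $0$ in the integral for $B_i$ gives $B_i^2\ge(1-1/n)^2/(1+1/n)$, so $\kappa\le12$.

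- For $\beta=1/2$, we have $r_i\le2$, so $W=R=0$.
- For $\beta=1/(2n)$, state $1$ has posterior probability at most $2/n^2$, so $V\le(4n)^2\cdot2/n^2=32$.

The first model satisfies all of these bounds trivially. In the second model, each proposal and each posterior draw equals $1$ with probability at most $1/n$. Until this happens, the transcripts of the two models can be coupled to agree. As in part (b), success requires $S\ge n/2$. ∎
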